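# On the Reach of Congestion Control in Poisson Shared Access: Heavy-Traffic Limits and Critical Pathloss Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a primary queue that shares a noisy Rayleigh fading channel with a static Poisson field of secondary links at known positions. We determine the secondary throughput that must be given up to meet a primary delay constraint, over all scheduling and power control rules. The limit considered is heavy traffic: the primary's spare capacity $\varepsilon$ tends to zero and the network radius is much larger than $\varepsilon^{-1/(\alpha-2)}$, where $\alpha>2$ is the pathloss exponent. If the mean backlog may grow by a factor $D>1$, the least loss with perfect queue information is $(\kappa+o(1))J(D)\varepsilon^{-2/(\alpha-2)}$. Here $\kappa$ is a network constant and $J$ is the value of a one-dimensional variational problem. Without queue information, $J(D)$ is replaced by the strictly larger $(1-1/D)^{-2/(\alpha-2)}$.

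Our main result decides which limit applies when the queue state must be physically delivered. A beacon of fixed average power, which is the only signal the secondaries observe, attains the first limit if $\alpha>4$ and cannot improve on the second if $\alpha<4$. For flooding at a fixed speed, the critical exponent is $5/2$. A beacon of fixed peak power over unknown fast fading gives no leading-order gain for any $\alpha$. The two critical cases remain open.

## 1 Introduction

Spectrum sharing lets unlicensed devices use the capacity that a licensed user leaves free. When the licensed traffic is bursty, it is natural to admit more interference while the primary queue is short and less while it is long.

Chen, Pappas, Kountouris and Angelakis [1] apply this idea to a Poisson field of secondary nodes. In their protocol all secondaries use one power and an access probability selected by the primary queue size, and they all stop when that size exceeds a threshold. Secondary throughput is then maximized under a primary delay constraint. This raises two questions. How much better can an arbitrary protocol do? And since the nodes are spread over a large area, can the queue state reach the nodes that should act on it?

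A comparison of scales suggests the answer to the second question. If the primary has spare capacity $\varepsilon$, the nodes whose activity is worth adjusting lie at distance about $\rho=\varepsilon^{-1/(\alpha-2)}$. The queue forgets its state in about $\varepsilon^{-2}=\rho^{2\alpha-4}$ slots. In that time such a node collects beacon energy of order $\rho^{\alpha-4}$. We prove that this quantity decides whether congestion control has any leading-order value.

### 1.1 Related Work

The closest work is [1], which optimizes within a parametric family and assumes perfect queue information. It treats the secondaries as highly mobile. Here they are static, and protocols may use their positions.

Silencing the secondaries near a primary receiver is a well-known idea [2], [3], and the scale $\rho$ follows from the usual interference estimate for such regions. Vu, Ghassemzadeh and Tarokh [4] bound the interference from nodes that miss a primary beacon. These works analyze specified access rules and have no primary queue. Eswaran, Gastpar and Ramchandran [5] optimize one cognitive link that overhears the primary's acknowledgments.

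The inverse-square tradeoff between cost and delay under perfect information is due to Berry and Gallager [6]. Our function $J$ is the value of a drift control problem of the kind studied in [7]. Information constraints have been studied for linear control [8], for the stability region of queueing networks [9], and for the choice between stale global and fresh local observations [10]. We know of no earlier result that gives a critical pathloss exponent for the value of queue feedback.

Several of our tools are borrowed. The converse combines the convexity argument for queues in a random environment [11] with a mutual information bound on the bias of adaptive choices, as in [12]. The beacon uses the on-off signalling that is efficient at low power [13]. The queue analysis compares generators through a Poisson equation, as in [14].

### 1.2 Contribution

For the model and the heavy-traffic limit of Section 2, we obtain the following results.

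- We find the least secondary throughput loss over all causal protocols, up to a factor $1+o(1)$ (Theorem 1). Interference among the secondaries is fully included.
- We prove that when the signal is too weak or too slow, no coding, scheduling or power control scheme asymptotically beats a fixed power assignment (Theorem 2).
- We construct beacon and flooding protocols that attain the perfect-information optimum in the opposite regime (Theorem 3). Together with the converse, this gives the critical exponents $4$ and $5/2$.
- We show that in this setting the protocol of [1] retains a fraction $O(\varepsilon)$ of the secondary network's capacity, while the optimal fraction tends to one (Proposition 1).

## 2 System Model

### 2.1 Network Topology

The primary receiver (PR) is at the origin. The primary transmitter (PT) is at $x_0$, with $|x_0|=d_p$, and uses power $P_p$. The secondary transmitters (STs) are the points $x_i$ of a Poisson point process (PPP) of intensity $\lambda_s$ that satisfy $|x_i|\le R$. Each is saturated and has a receiver $y_i$ at distance $d_s$, in an independent uniform direction. Positions do not change over time.

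The pathloss at distance $r$ is $r^{-\alpha}$, with $\alpha>2$. Fading is Rayleigh and independent across links and slots. The noise power is $\sigma^2>0$, and a packet is decoded when its signal-to-interference-plus-noise ratio (SINR) exceeds $\theta$. Without interference the primary succeeds with probability $p=\exp(-\theta\sigma^2d_p^\alpha/P_p)\in(0,1)$.

Primary arrivals $A_t$ are i.i.d. Bernoulli with rate $\lambda=p-\varepsilon$, and the PT transmits whenever it has a packet. Let $S_t$ indicate that a primary packet sent in slot $t$ would be decoded. The queue obeys

$$Q_0=0,\qquad Q_{t+1}=(Q_t-S_t)^++A_t .$$

Put

$$\gamma=\frac{2}{\alpha-2},\qquad \rho=\varepsilon^{-1/(\alpha-2)} .$$

**We let $\varepsilon\to0$ with $R/\rho\to\infty$, keeping the other parameters above fixed.** All results hold for almost every realization of the positions. Unless stated otherwise, expectations are conditional on the positions. Constants $C$ and terms $o(1)$ may depend on the realization and on fixed auxiliary parameters, but not on the protocol.

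### 2.2 Protocol and Signalling Model

A protocol selects a vector $\mathbf P(t)$ of ST powers $P_i(t)\in[0,P_{\max}]$ in each slot, where $P_{\max}$ is fixed. It may depend on all parameters, on all positions, and on a random seed $\omega$ shared by all nodes. We distinguish five classes by what else is known.

- *Blind.* Nothing else is known.
- *Flooding at speed $v$.* ST $i$ knows all arrivals and fading of the slots $r<t-|x_i-x_0|/v$. This idealizes error-free relaying at a bounded speed.
- *Beacon of strength $s$.* At the start of slot $t$, the PT sends a complex symbol $B_t$ on a separate channel. The symbol may depend on the entire past, including everything the STs have received. It satisfies $\limsup_n n^{-1}\sum_{t<n}\mathbb E|B_t|^2\le1$. ST $i$ receives
$$Y_{i,t}=\sqrt{s_i}\,G_{i,t}B_t+N_{i,t},\qquad s_i=s|x_i-x_0|^{-\alpha},$$
where $G_{i,t},N_{i,t}$ are i.i.d. $\mathcal{CN}(0,1)$, independent of the arrivals and the data channel. Its power is a function of $\omega,Y_{i,0},\dots,Y_{i,t}$ only.
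- *Peak-limited beacon.* As above, with $|B_t|\le1$. An example is the activity signal $B_t=\mathbf 1\{Q_t>0\}$.
- *Ideal.* $\mathbf P(t)$ is any $\mathcal F_t$-measurable vector. Here $\mathcal F_t$ is generated by $\omega$, everything before slot $t$, and the beacon channel in slot $t$.

Every class contains the blind class and is contained in the ideal class. The protocol of [1] is ideal. We allow $v$ and $s$ to depend on $\varepsilon$.

## 3 Success Probabilities and the Price of Interference

Let $\beta=\theta d_p^\alpha/P_p$. Averaging over the fading, the primary succeeds with probability $p(1-h(\mathbf P))$, where

$$h(\mathbf P)=1-\prod_i\frac1{1+\beta P_i|x_i|^{-\alpha}} .$$

With $H(\mathbf P)=\beta\sum_iP_i|x_i|^{-\alpha}$, we have

$$\frac{H}{1+H}\le h\le H. \tag{1}$$

We call $u(\mathbf P)=p\,h(\mathbf P)/\varepsilon$ the *load* of $\mathbf P$. It is the share of the primary's spare capacity that the secondaries consume.

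Let $P_\sigma=\theta\sigma^2d_s^\alpha$. When the PT is silent, the expected number of secondary successes in a slot is

$$g(\mathbf P)=\sum_{i:P_i>0}e^{-P_\sigma/P_i}\prod_{j\ne i}\Big(1+\frac{\theta d_s^\alpha P_j}{P_i|x_j-y_i|^\alpha}\Big)^{-1}.$$

This function is continuous. Write $g^*=\max g$ and $\ell(\mathbf P)=g^*-g(\mathbf P)$.

Since $e^{-P_\sigma/P}\le P/P_\sigma$, removing interferer $j$ raises the $i$-th term by at most

$$k_{ij}=k(|x_i-x_j|),\qquad k(r)=\min\{1,\;P_{\max}\sigma^{-2}((r-d_s)^+)^{-\alpha}\}.$$

Changing one power $P_i$ therefore changes $g$ by at most $1+\sum_{j\neq i}k_{ij}$. It changes $h$ by at most $\beta P_{\max}|x_i|^{-\alpha}$. Similarly, an active PT costs the secondaries at most $\sum_i\min\{1,P_p\sigma^{-2}|x_0-y_i|^{-\alpha}\}=O(1)$ successes per slot.

The kernel $k$ is integrable on the plane. The spatial ergodic theorem, with dyadic summation for the last bound, gives almost surely as $r\to\infty$

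$$\#\{i:|x_i|\le r\}=O(r^2),\qquad \sum_{|x_i|\le r}\sum_{j\ne i}k_{ij}=O(r^2),\qquad \sum_{|x_i|>r}|x_i|^{-\alpha}=O(r^{2-\alpha}). \tag{2}$$

The next lemma shows that the whole scheduling and power control problem enters through a single constant. For $z>0$ define

$$\varphi(z)=\min_{a>0}(a^{-\gamma}+za)=(1+\gamma)(z/\gamma)^{2/\alpha}.$$

The minimizer is $a=\varphi'(z)=(\gamma/z)^{1/(1+\gamma)}$.

**Lemma 1.** *There is a deterministic $\kappa\in(0,\infty)$ such that the following hold almost surely with $L_0=\kappa\rho^2=\kappa\varepsilon^{-\gamma}$.*

*(a) Uniformly for $z$ in compact subsets of $(0,\infty)$,*
$$\min_{\mathbf P}\{\ell(\mathbf P)/L_0+z\,u(\mathbf P)\}\to\varphi(z).$$

*(b) Let $\mathcal A\subset(0,\infty)$ be finite and let $\eta>0$. There is $K$ such that, for all small $\varepsilon$, there are vectors $\mathbf P^a$, $a\in\mathcal A$, with*
$$|u(\mathbf P^a)-a|\le\eta,\qquad \ell(\mathbf P^a)/L_0\le a^{-\gamma}+\eta .$$
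*These vectors vanish where $|x_i|\le\rho/K$ and agree with one another where $|x_i|>K\rho$.*

*Proof:* See Appendix A.

The constant $\kappa$ is defined by a limit, and we do not have it in closed form.

## 4 Performance Metrics

### 4.1 Secondary Throughput Loss

Write $\langle U\rangle_n=n^{-1}\sum_{t<n}\mathbb EU_t$ for a process $U_t$. The secondary throughput $T_s$ is the lower limit of this average for the number of secondary successes in the whole network. The *loss* is $L=g^*-T_s$. By Section 3,

$$0\le L-\limsup_n\langle\ell(\mathbf P)\rangle_n\le C. \tag{3}$$

### 4.2 Primary Delay

Let $\bar Q=\limsup_n\langle Q\rangle_n$. A constant service probability $\mu>\lambda$ gives $\bar Q=\lambda(1-\lambda)/(\mu-\lambda)$; see [1, Sec. 6.2]. Without secondaries the mean backlog is thus $Q_*=\lambda(1-\lambda)/\varepsilon$. For a fixed $D>1$ we require

$$\bar Q\le DQ_* . \tag{4}$$

The mean delay in [1] equals $\bar Q/\lambda$ plus a bounded term. Hence $D$ is, asymptotically, the permitted delay inflation. We denote by $L^*(D)$ the infimum of $L$ over the protocols of a given class that satisfy (4).

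## 5 Analysis of the Primary Queue

Put $X_t=Q_t/Q_*$ and $u_t=u(\mathbf P(t))$. Let $\tilde u_t=u_t$ if $Q_t>0$, and $\tilde u_t=p/\varepsilon$ otherwise. Then $\tilde u_t\ge u_t$, and a packet departs with conditional probability $p-\varepsilon\tilde u_t$.

**Lemma 2.** *Let $f:[0,\infty)\to\mathbb R$ have a bounded, uniformly continuous derivative, and put*
$$\Lambda_t=f'(X_t)+(\tilde u_t-1)f(X_t).$$
*The following hold for every ideal protocol.*

*(a) If $\bar Q<\infty$, then $\langle\tilde u\rangle_n\to1$.*

*(b) If $\bar Q<\infty$ and $f$ is bounded, then $\limsup_n|\langle\Lambda\rangle_n|=o(1)$.*

*(c) If $f(x)\ge0$ for all large $x$, then $\liminf_n\langle\Lambda\rangle_n\ge-C$. If also $\bar Q<\infty$, then $\liminf_n\langle\Lambda\rangle_n\ge-o(1)$.*

*Proof:* See Appendix B.

A *profile* is a bounded Lipschitz function $a$ on $[0,\infty)$ with $\inf a>0$ and $\limsup_{x\to\infty}a(x)<1$. It prescribes load $a(x)$ at scaled backlog $x$. Let $\pi_a$ be the probability density proportional to $\exp\int_0^x(a(y)-1)\,dy$. Define

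$$J(D)=\inf\Big\{\int a^{-\gamma}\pi_a:\ a\text{ a profile},\ \int x\,\pi_a\le D\Big\},\qquad J_0(D)=\Big(1-\frac1D\Big)^{-\gamma}.$$

The constant profile $a=1-1/D$ has mean $D$ and cost $J_0(D)$.

**Lemma 3.** *The function $J$ is convex, nonincreasing and continuous on $(1,\infty)$. For every $D>1$ we have $1\le J(D)<J_0(D)$. As $D\to\infty$,*
$$J(D)-1=\Theta(D^{-2}),\qquad J_0(D)-1\sim\gamma/D .$$

*Proof:* See Appendix C.

## 6 Optimal Secondary Throughput under the Delay Constraint

### 6.1 Case with Perfect Queue Information

**Theorem 1.** *In the limit of Section 2.1, for every $D>1$, the ideal class satisfies $L^*(D)/L_0\to J(D)$ almost surely.*

*Proof:* The lower bound is in Appendix D. The upper bound follows from Theorem 3.

### 6.2 Case with Physical Signalling

Define the *reach* of the signal by

$$\Gamma=\begin{cases}v\rho^{-1}\varepsilon^{-2}=v\rho^{2\alpha-5}&\text{for flooding},\\ s\rho^{-\alpha}\varepsilon^{-2}=s\rho^{\alpha-4}&\text{for the beacon},\\ s^2\rho^{-2\alpha}\varepsilon^{-2}=s^2\rho^{-4}&\text{for the peak-limited beacon.}\end{cases}$$

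**Theorem 2.** *In the limit of Section 2.1, for every $D>1$, the blind class satisfies $L^*(D)/L_0\to J_0(D)$ almost surely. The same holds for the flooding, beacon and peak-limited classes whenever $\Gamma\to0$. Power vectors that are constant in time attain this limit.*

*Proof:* See Appendix E.

**Theorem 3.** *In the limit of Section 2.1, for every $D>1$, the flooding and beacon classes satisfy $L^*(D)/L_0\to J(D)$ almost surely whenever $\Gamma\to\infty$.*

*Proof:* See Appendix F.

**Remark 1.** Theorem 2 does not come from a shortage of total received energy. For fixed $s$, the nodes at distance of order $\rho$ together collect beacon energy of order $1/\varepsilon$ in $\varepsilon^{-2}$ slots, whatever $\alpha$ is. The obstacle is that each node acts on its own observations, while their effects on the PR essentially add.

## 7 Comparison of the Protocols

For fixed $v,s>0$, Theorems 1–3 give the following limits of $L^*(D)/L_0$.

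| Signalling | $J_0(D)$: no gain from feedback | $J(D)$: full gain |
|---|---|---|
| Ideal | never | all $\alpha>2$ |
| Flooding | $2<\alpha<5/2$ | $\alpha>5/2$ |
| Beacon | $2<\alpha<4$ | $\alpha>4$ |
| Peak-limited beacon | all $\alpha>2$ | never |

In terms of delay, the two columns differ by an unbounded factor. By Lemma 3, a limiting loss ratio of $1+\eta$ requires $D\sim\gamma/\eta$ in the first column and only $D=\Theta(\eta^{-1/2})$ in the second, as $\eta\to0$.

We finally return to the protocol of [1]. There the STs use a common power $P$ and transmit independently with a common probability. This probability is $q_1$ if $Q_t=0$, $q_2$ if $1\le Q_t\le M$, and zero otherwise.

**Proposition 1.** *In the model and limit of Section 2, almost surely, every choice of $(q_1,q_2,P,M)$ with $\bar Q<\infty$ gives $T_s/g^*\le C\varepsilon$. In each of the five classes, the optimum under (4) is $T_s/g^*=1-O(\rho^2/R^2)$.*

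*Proof:* See Appendix G.

**Remark 2.** This gain of order at least $1/\varepsilon$ comes from using the positions, as guard zones do. The further gain from queue information is the difference between $J_0$ and $J$.

## 8 Conclusions

For a large static Poisson network in heavy traffic, we found the least secondary throughput loss compatible with a primary delay constraint. Queue feedback strictly reduces this loss, but whether the reduction can be realized depends on the pathloss exponent. The threshold is $4$ for an unrelayed beacon of fixed average power and $5/2$ for flooding at a fixed speed.

The results concern the leading order only. We have not determined the limit when $\Gamma$ tends to a positive constant. This case includes $\alpha=4$ with fixed $s$, where Theorems 2 and 3 cover only $s\to0$ and $s\to\infty$.

## Appendix A: Proof of Lemma 1

In this appendix, expectations are over the PPP. We use the tiling argument familiar from thermodynamic limits.

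*Step 1: decoupling.* Partition the nodes into classes $V$, and let $\mathbf P|_V$ be $\mathbf P$ with the nodes outside $V$ silenced. By Section 3,

$$0\le\sum_Vg(\mathbf P|_V)-g(\mathbf P)\le\sum_{i,j\text{ in different classes}}k_{ij}. \tag{5}$$

Tile the plane with squares of integer side $b$, fix an integer $K$, and let $r\to\infty$ with $R/r\to\infty$. Each square whose centre is within $Kr$ of the origin forms an *inner* class. All remaining nodes form the *outer* class.

For a square $\square$, let $k_\square=\sum_{x_i\in\square}\sum_{x_j\notin\square}k_{ij}$, with sums over the whole PPP. Campbell's formula gives $\mathbb Ek_\square\le b^2e_b$, where

$$e_b=\lambda_s^2\int k(|y|)\min\{1,2|y|/b\}\,dy\to0\quad\text{as }b\to\infty.$$

The right side of (5) is at most $2\sum_{\rm inner}k_\square$. By the ergodic theorem, this is at most $(2\pi K^2e_b+o(1))r^2$.

*Step 2: a linear price.* Let

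$$F(r)=\max g-\max\Big\{g(\mathbf P)-\sum_i(r/|x_i|)^\alpha P_i\Big\}.$$

By (5), $F(r)$ differs by at most $(2\pi K^2e_b+o(1))r^2$ from the sum of the same quantity computed separately for each class. By (2), the outer class contributes between $0$ and $C_1K^{2-\alpha}r^2$ for large $r$, with $C_1$ independent of $b$ and $K$.

For a square, define $\psi_\square(z)=\max g-\max\{g-z\sum_iP_i\}$, with both maxima over vectors supported on that square. For each $z$ these variables are i.i.d. They are continuous and nondecreasing in $z$. They are bounded by $\min\{1,zP_{\max}\}$ times the number of nodes in the square. Let $\psi_b=b^{-2}\mathbb E\psi_\square$.

The contribution of an inner square lies between the values of $\psi_\square$ at the smallest and largest price $(r/|x|)^\alpha$ on it. Group the squares into finitely many annuli with rational radii in units of $r$, bounding the central disk by its number of nodes. Apply the strong law in each annulus and then refine the annuli. The inner contribution divided by $r^2$ tends almost surely to

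$$I_{b,K}=\int_{|x|\le K}\psi_b(|x|^{-\alpha})\,dx .$$

All limit points of $F(r)/r^2$ therefore lie within $2\pi K^2e_b+C_1K^{2-\alpha}$ of the deterministic number $I_{b,K}$. This error can be made arbitrarily small by choosing $K$ and then $b$. Hence $F(r)/r^2$ tends to a deterministic constant $\kappa_1$.

We have $\kappa_1\le\lambda_s\int\min\{1,P_{\max}|x|^{-\alpha}\}\,dx<\infty$. For $z\ge1/P_\sigma$, the second maximum in $\psi_\square(z)$ is zero, so $\psi_b(z)\ge\lambda_sp_s$. Here $p_s>0$ is the success probability of a typical secondary link when the whole PPP transmits at $P_{\max}$ and the PT is silent. Thus $\kappa_1\ge\lambda_sp_s\pi P_\sigma^{2/\alpha}>0$.

Setting $r^\alpha=\beta\nu$, we obtain

$$\min\{\ell+\nu H\}\sim\kappa_1(\beta\nu)^{2/\alpha}. \tag{6}$$

*Step 3: part (a).* Since $h\le H$, a minimizer of $\ell+\nu h$ has $h=O(\nu^{2/\alpha-1})=o(1)$. By (1) it satisfies $h\ge(1-h)H=(1-o(1))H$. So (6) also holds with $h$ in place of $H$.

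Take $\nu=zpL_0/\varepsilon=zp\kappa\rho^\alpha$ and divide by $L_0$. The limit is $\kappa_1(\beta p)^{2/\alpha}\kappa^{2/\alpha-1}z^{2/\alpha}$, which equals $\varphi(z)$ for exactly one choice of $\kappa$. The convergence is locally uniform because the functions are monotone in $z$ and $\varphi$ is continuous.

*Step 4: part (b).* For $a\in\mathcal A$, choose $z$ with $\varphi'(z)=a$. Let $\mathbf P$ minimize $\ell/L_0+zpH/\varepsilon$. The minimum is concave in $z$, tends to $\varphi(z)$ by (6), and has supergradient $pH(\mathbf P)/\varepsilon$. As $\varphi$ is differentiable, $pH(\mathbf P)/\varepsilon\to a$. Consequently $u(\mathbf P)\to a$ and $\ell(\mathbf P)/L_0\to a^{-\gamma}$.

Silencing node $i$ lowers $g$ by at most $P_i/P_\sigma$. So $P_i=0$ whenever $\nu\beta|x_i|^{-\alpha}>1/P_\sigma$. This covers $|x_i|\le\rho/K$ for large $K$.

Now use the partition with $r=\rho$. Replace $\mathbf P$ on the outer class by a fixed maximizer of $g$ on that class alone. By (5), $\ell$ increases by at most $(2\pi K^2e_b+o(1))\rho^2$. By (2), $u$ changes by at most a constant independent of $K$ times $K^{2-\alpha}$. Choose $K$ and then $b$ large. The resulting vectors agree beyond radius $(K+1)\rho$, so (b) holds with $K+1$. ∎

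## Appendix B: Proof of Lemma 2

Let $\mu_t=p-\varepsilon\tilde u_t$. Given $\mathcal F_t$, the queue rises with probability $\lambda(1-\mu_t)$ and falls with probability $\mu_t(1-\lambda)$. Its drift is $\varepsilon(\tilde u_t-1)$, so

$$\langle\tilde u\rangle_n=1+\mathbb EQ_n/(\varepsilon n).$$

Increments are at most one, which gives $\sum_{t\le n}\mathbb EQ_t\ge(\mathbb EQ_n)^2/2$. If $\bar Q<\infty$, then $\mathbb EQ_n/n\to0$. This proves (a).

Put $\Psi(q)=\sum_{m=1}^qf(m/Q_*)$. By the mean value theorem, for some $x\in[X_t,X_t+1/Q_*]$,

$$\frac1\varepsilon\mathbb E[\Psi(Q_{t+1})-\Psi(Q_t)\mid\mathcal F_t]=(\tilde u_t-1)f(X_t)+\Big(1+\frac{\varepsilon(\tilde u_t-1)}{1-\lambda}\Big)f'(x).$$

The right side differs from $\Lambda_t$ by at most $C\varepsilon(1+\tilde u_t)+o(1)$. This error is always bounded, since $\varepsilon\tilde u_t\le1$. If $\bar Q<\infty$, its long-run average is $o(1)$ by (a).

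The left side averages to $\mathbb E\Psi(Q_n)/(\varepsilon n)$. In case (b) this tends to zero, because $|\Psi(q)|\le Cq$. In case (c) its lower limit is nonnegative, because $\Psi$ is bounded below. ∎

## Appendix C: Proof of Lemma 3

*Basic properties.* Integrating $\pi_a'=(a-1)\pi_a$ against $1$ and $x$ gives

$$\int a\pi_a=1-\pi_a(0),\qquad\int x\pi_a=1+\int xa\pi_a>1. \tag{7}$$

In particular $\pi_a(0)\le1$, and Jensen's inequality gives $J\ge1$. Clearly $J$ is nonincreasing and $J\le J_0$, so $J(D)\to1$ as $D\to\infty$.

A mixture $\pi=t\pi_{a_1}+(1-t)\pi_{a_2}$ equals $\pi_a$ for $a=wa_1+(1-w)a_2$, where $w=t\pi_{a_1}/\pi$. Since $w'=w(1-w)(a_1-a_2)$ is bounded, $a$ is a profile. Convexity of $a^{-\gamma}$ now shows that $J$ is convex, and hence continuous.

For each $D$, a supporting line provides $\tau\ge0$ with

$$\int(a^{-\gamma}+\tau x)\pi_a\ge J(D)+\tau D\quad\text{for all profiles }a. \tag{8}$$

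If $\tau=0$, then $J(D)=1$.

*Strict inequality.* Suppose $J(D)=J_0(D)$. Then $\tau>0$. Put $a_0=1-1/D$ and $f(x)=\tau Dx$. From $\int(f\pi_a)'=0$ we get

$$\int(a^{-\gamma}+\tau x)\pi_a-J_0(D)-\tau D=\int\big[(a^{-\gamma}+af)-(a_0^{-\gamma}+a_0f)\big]\pi_a .$$

Let $a(x)$ minimize $a^{-\gamma}+af(x)$ over $[a_0/2,a_0]$. This is a profile. The integrand is nonpositive everywhere and negative for large $x$, which contradicts (8).

*Upper bound for large $D$.* Let $t=3/D\le1/2$ and $a(x)=1-t+2/(1+x)$. Then $\pi_a\propto(1+x)^2e^{-tx}$ is a mixture of gamma densities with means at most $D$. Its normalizing constant is at least $2/t^3$. Hence $\pi_a(0)\le t^3/2$ and $\int(a-1)^2\pi_a\le3t^2$. For $a\ge1/2$ we have $a^{-\gamma}\le1-\gamma(a-1)+C(a-1)^2$. With (7), this gives $J(D)\le1+O(D^{-2})$.

*Lower bound for large $D$.* Let $f(x)=\gamma-te^{-x/D}$ with $0<t\le\gamma/2$. Since $\varphi(\gamma)=1+\gamma$ and $\varphi'(\gamma)=1$, we have $\varphi(f)-f\ge1-Ct^2$. Take any profile of mean at most $D$. Using $a^{-\gamma}\ge\varphi(f)-af$, then $\int(f\pi_a)'\le0$, and then Jensen's inequality, we get

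$$\int a^{-\gamma}\pi_a\ge\int(\varphi(f)-f+f')\pi_a\ge1-Ct^2+\frac{t}{eD}.$$

Choose $t=1/(2eCD)$. ∎

## Appendix D: Proof of the Lower Bound in Theorem 1

Take $\tau$ from (8) and fix $j<J(D)+\tau D$. We first construct a continuously differentiable $f$, positive and eventually constant, with

$$\varphi(f)-f+f'+\tau x\ge j\qquad\text{for all }x\ge0. \tag{9}$$

If $\tau=0$, take $f\equiv\gamma$. Otherwise choose $0<f_0<J(D)+\tau D-j$ and solve

$$f'=f-\varphi(f)+j-\tau x,\qquad f(0)=f_0 .$$

We claim that $f'\le0$ somewhere. Suppose not. Then $f\ge f_0$, a region in which the right side is Lipschitz in $f$, so the solution exists for all $x$. Moreover $f>\tau x-j$, so $f\to\infty$.

For large $b$, the function $a(x)=\varphi'(f(\min\{x,b\}))$ is a profile with $a(b)\le1/2$. The differential equation gives

$$a^{-\gamma}+\tau x-j=\begin{cases}-(f\pi_a)'/\pi_a,&x\le b,\\(1-a(b))f(b)-f'(b)+\tau(x-b),&x>b.\end{cases}$$

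Beyond $b$, the density $\pi_a$ decays exponentially at rate $1-a(b)$. On integrating, the terms $f(b)\pi_a(b)$ cancel, and

$$\int(a^{-\gamma}+\tau x)\pi_a\le j+f_0+4\tau\pi_a(b).$$

As $b\to\infty$, we have $\pi_a(b)\le\exp\int_0^b(\varphi'(f)-1)\to0$. This contradicts (8) and proves the claim.

Let $x_*$ be the first point with $f'(x_*)\le0$, and make $f$ constant from $x_*$ on. If $x_*>0$, then $f'(x_*)=0$, so the new function is continuously differentiable in either case. Before $x_*$, (9) holds with equality. From $x_*$ on, its left side is at least $\varphi(f(x_*))-f(x_*)+\tau x_*\ge j$.

Now consider any ideal protocol satisfying (4). Apply Lemma 1(a) with $z=f(X_t)$, and use $u_t\le\tilde u_t$ and (9):

$$\frac{\ell(\mathbf P(t))}{L_0}\ge\varphi(f(X_t))-f(X_t)\tilde u_t-o(1)\ge j-\tau X_t-\Lambda_t-o(1).$$

Averaging and using Lemma 2(b), (3) and (4) gives $L/L_0\ge j-\tau D-o(1)$. Let $j$ increase to $J(D)+\tau D$. ∎

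## Appendix E: Proof of Theorem 2

A constant vector $\mathbf P$ with $u(\mathbf P)<1$ gives $\bar Q=Q_*/(1-u(\mathbf P))$. Lemma 1(b), with $a$ slightly below $1-1/D$, yields $\limsup L^*(D)/L_0\le J_0(D)$ in every class.

For the converse, take any sequence of protocols satisfying (4) with $\varepsilon\to0$. Fix $\zeta>0$ and call a node *far* if $|x_i|>\zeta\rho$. Let $\mathbf P^{\rm far}(t)$ be the restriction of $\mathbf P(t)$ to the far nodes, and let $H_t=H(\mathbf P^{\rm far}(t))$. By (1) and (2),

$$H_t\le\beta P_{\max}\sum_{\rm far}|x_i|^{-\alpha}\le C\varepsilon,\qquad h(\mathbf P(t))\ge H_t-C\varepsilon^2. \tag{10}$$

For each $\varepsilon$, choose horizons $n\to\infty$ along which $p\langle H\rangle_n/\varepsilon$ converges. Call the limit $a_\varepsilon\in[0,C]$. We show that $\limsup a_\varepsilon\le1-1/D$.

*Step 1: a far node knows little about the recent past.* Let $S_t^0$ indicate that the primary link would succeed in slot $t$ against noise alone. These variables are i.i.d. Bernoulli$(p)$, and $S_t\le S^0_t$. Fix $T>0$, let $n_0=\lceil TQ_*/\varepsilon\rceil=O(\varepsilon^{-2})$, and for $t\ge n_0$ put

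$$Z_t=(A_r,S_r^0)_{t-n_0\le r<t}.$$

Let $O_{i,t}$ be everything ST $i$ knows when it acts in slot $t-1$, including $\omega$. Let $\Delta_{i,t}$ be the total variation distance between the law of $(Z_t,O_{i,t})$ and the product of its marginals. We claim that

$$\max_{i\text{ far}}\ \limsup_n\frac1n\sum_{n_0\le t<n}\Delta_{i,t}=o(1). \tag{11}$$

For blind protocols, $\Delta_{i,t}=0$. For flooding, the lag of a far node is at least $\zeta\rho/(2v)=\zeta/(2\Gamma\varepsilon^2)$, which exceeds $n_0$ for small $\varepsilon$. So again $\Delta_{i,t}=0$.

For a beacon, $Z_t$ is independent of $\omega$ and the outputs before slot $t-n_0$, taken together. Given $B_r$, the output $Y_{i,r}$ is $\mathcal{CN}(0,1+s_i|B_r|^2)$, independently of $Z_t$, $\omega$ and earlier outputs. The chain rule and data processing give

$$I(Z_t;O_{i,t})\le\sum_{r=t-n_0}^{t-1}I(B_r;Y_{i,r})\le\sum_{r=t-n_0}^{t-1}\mathbb E\big[s_i|B_r|^2-\ln(1+s_i|B_r|^2)\big].$$

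The last step bounds mutual information by the mean relative entropy with respect to $\mathcal{CN}(0,1)$.

Far nodes have $s_i\le Cs\rho^{-\alpha}$. Use $y-\ln(1+y)\le y$ under the average constraint, and $y-\ln(1+y)\le y^2/2$ under the peak constraint. In both cases the long-run average of $I(Z_t;O_{i,t})$ is at most $C\Gamma$. Pinsker's and Jensen's inequalities now give (11).

*Step 2: comparison with a constant load.* Define

$$\xi_r=A_r-S_r^0(1-\varepsilon a_\varepsilon/p),\qquad V_t=\max_{0\le m\le n_0}\sum_{r=t-m}^{t-1}\xi_r .$$

Let $m_t$ be the smallest maximizer. Put $\chi_{t,j}=\mathbf 1\{m_t\ge j\}S^0_{t-j}$ for $1\le j\le n_0$. This is a $\{0,1\}$-valued function of $Z_t$. Its mean $c_j$ does not depend on $t$, and neither does $\mathbb EV_t$.

Pathwise, $Q_t\ge\sum_{r=t-m}^{t-1}(A_r-S_r)$ for every $m\le n_0$, and in particular for $m=m_t$. The data-channel fading of slot $r$ is independent of the collection formed by $\mathbf P(r)$, all arrivals, and the $S^0_l$ with $l\ne r$. Hence, for $r$ in the window,

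$$\mathbb E[S_r\mid Z_t,\mathbf P(r)]=S_r^0\,(1-h(\mathbf P(r))).$$

It follows that

$$\mathbb EQ_t\ge\mathbb EV_t+\sum_{j=1}^{n_0}\mathbb E\big[\chi_{t,j}\,\big(h(\mathbf P(t-j))-\varepsilon a_\varepsilon/p\big)\big].$$

The power $P_i(t-j)$ is a function of $O_{i,t}$, so $\mathbb E[\chi_{t,j}P_i(t-j)]\ge c_j\mathbb EP_i(t-j)-P_{\max}\Delta_{i,t}$. Since $H$ is linear in the powers, (10) yields

$$\mathbb EQ_t\ge\mathbb EV_t+\sum_{j=1}^{n_0}c_j\Big(\mathbb EH_{t-j}-\frac{\varepsilon a_\varepsilon}p\Big)-Cn_0\varepsilon^2-n_0\beta P_{\max}\sum_{\rm far}|x_i|^{-\alpha}\Delta_{i,t}.$$

Average over $t$ along the chosen horizons. The sum over $j$ vanishes in the limit, by the definition of $a_\varepsilon$. The next term is $O(1)$. The last term is $o(1/\varepsilon)$, by (10) and (11). Therefore (4) implies

$$D\ge\mathbb EV_{n_0}/Q_*-o(1). \tag{12}$$

*Step 3: the Brownian limit.* Let $a$ be a limit point of $a_\varepsilon$; it does not depend on $T$. The $\xi_r$ are i.i.d. and uniformly bounded. Their mean is $-\varepsilon(1-a_\varepsilon)$ and their variance tends to $2p(1-p)$. Donsker's theorem for triangular arrays, Fatou's lemma and (12) give

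$$D\ge\mathbb E\max_{0\le t\le T}\big(\sqrt2\,W_t-(1-a)t\big),$$

where $W$ is a standard Brownian motion. As $T\to\infty$, the right side tends to $1/(1-a)$ if $a<1$, and to infinity otherwise. Thus $a\le1-1/D$.

*Step 4: the loss.* Silencing a node lowers $g$ by at most one. By (2),

$$\ell(\mathbf P(t))\ge\ell(\mathbf P^{\rm far}(t))-C_2\zeta^2L_0$$

for small $\varepsilon$, with $C_2$ independent of $\zeta$. Choose $z$ with $\varphi'(z)=1-1/D$. Lemma 1(a), together with $h\le H$, gives

$$L/L_0\ge\varphi(z)-za_\varepsilon-C_2\zeta^2-o(1)\ge J_0(D)-C_2\zeta^2-o(1).$$

Let $\zeta\to0$. ∎

## Appendix F: Proof of Theorem 3

The lower bound is that of Appendix D. For the upper bound, by continuity of $J$, it suffices to approach the cost of any profile $a$ whose mean is strictly below $D$. We may assume that $a$ is eventually constant. Indeed, the mean and cost of $a(\min\{x,b\})$ converge to those of $a$ as $b\to\infty$, by dominated convergence.

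*Step 1: the protocol.* Fix $\eta>0$. Choose a function $\hat a$ with values in a finite set $\mathcal A\subset(0,\infty)$ such that $|\hat a-a|\le\eta$ and $|\hat a^{-\gamma}-a^{-\gamma}|\le\eta$. Take $K$ and the vectors of Lemma 1(b). Divide time into frames of

$$n_1=\big\lceil\varepsilon^{-2}\max\{\Gamma^{-1/2},\varepsilon\}\big\rceil$$

slots. Then $n_1\to\infty$, $\varepsilon^2n_1\to0$ and $\Gamma\varepsilon^2n_1\to\infty$.

At the start of a frame, the PT announces the level $\hat a(X')$, where $X'$ is the scaled backlog at that moment. Throughout the next frame, each ST uses its coordinate of the vector for the level it decoded. Only nodes with $\rho/K<|x_i|\le K\rho$ need to listen. All STs are silent in the first frame.

With flooding, the announcement reaches the listeners within $(K\rho+d_p)/v=O(1/(\Gamma\varepsilon^2))=o(n_1)$ slots, without error.

With a beacon, the PT sends one pulse of energy $n_1$ per frame, which meets the power constraint. The position of the pulse among the first $|\mathcal A|$ slots encodes the level. Each ST picks the position with the largest $|Y_{i,t}|^2$. These energies are independent and exponential, with mean $1+s_in_1$ at the pulse and mean $1$ elsewhere. Given $X'$, a listener therefore errs with probability at most

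$$\frac{|\mathcal A|}{2+s_in_1}\le\frac{C}{\Gamma\varepsilon^2n_1}=o(1).$$

*Step 2: tracking.* Let $t$ be a slot in which the level $\hat a(X')$ is in use. Nodes within $\rho/K$ never transmit, so $u_t\le C$ by (2). The single-node bounds of Section 3 and (2) show that decoding errors change $u_t$ and $\ell(\mathbf P(t))/L_0$ by $o(1)$ in conditional mean absolute value. Hence

$$\mathbb E\big[|u_t-a(X')|\,\big|\,X'\big]\le2\eta+o(1),\qquad \frac{\mathbb E\ell(\mathbf P(t))}{L_0}\le\mathbb Ea(X')^{-\gamma}+2\eta+o(1).$$

At most $2n_1$ slots separate $X'$ from $X_t$. Over this interval the queue changes by at most one plus twice the largest absolute partial sum of $A_r-S_r$. To see this, split at the last empty slot, if there is one. These partial sums consist of a martingale with bounded increments and a drift of at most $C\varepsilon$ per slot. Doob's inequality gives

$$\mathbb E[(X_t-X')^2\mid X']\le C\varepsilon^2(n_1+\varepsilon^2n_1^2)=o(1).$$

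The functions $a$ and $a^{-\gamma}$ are Lipschitz, and $|u_t-a(X_t)|\le C$. Using $X_t\le X'+|X_t-X'|$ and the reverse bound, we conclude that for small $\varepsilon$ and all $t\ge n_1$,

$$\mathbb E\big[|u_t-a(X_t)|(1+X_t)\big]\le3\eta\,\mathbb E(1+X_t),\qquad \frac{\mathbb E\ell(\mathbf P(t))}{L_0}\le\mathbb Ea(X_t)^{-\gamma}+3\eta. \tag{13}$$

*Step 3: backlog and loss.* Let $c(x)$ be either $x$ or $a(x)^{-\gamma}$. Put $\bar c=\int c\,\pi_a$ and

$$f(x)=\frac1{\pi_a(x)}\int_x^\infty(c-\bar c)\,\pi_a .$$

Then $f(0)=0$ and $f'+(a-1)f=\bar c-c$. For large $x$, the function $f$ is affine with positive slope in the first case and constant in the second. So Lemma 2 applies, and $|f(x)|\le C_a(1+x)$ with $C_a$ independent of $\eta$. Because $f(0)=0$,

$$\Lambda_t=\bar c-c(X_t)+(u_t-a(X_t))f(X_t).$$

Take $c(x)=x$ and assume $3\eta C_a<1$. The first part of Lemma 2(c) and (13) show that $\bar Q<\infty$. The second part then gives

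$$\frac{\bar Q}{Q_*}\le\frac{\int x\pi_a+3\eta C_a+o(1)}{1-3\eta C_a}.$$

For small $\eta$ and then small $\varepsilon$, this is below $D$, so (4) holds.

Now take $c=a^{-\gamma}$. Lemma 2(b), (13) and (3) give

$$\frac L{L_0}\le\int a^{-\gamma}\pi_a+3\eta+3\eta C_a(1+D)+o(1).$$

Let $\varepsilon\to0$ and then $\eta\to0$. ∎

## Appendix G: Proof of Proposition 1

Let $N=\Theta(R^2)$ be the number of STs. Letting all of them transmit at $P_{\max}$ shows, by the ergodic theorem, that $g^*=\Theta(N)$. The second assertion follows, because $L^*(D)=O(\rho^2)$ already for blind protocols.

For the first assertion, let $q(t)$ be the access probability in slot $t$. The ST nearest to the PR ensures on its own that $\mathbb E[h(\mathbf P(t))\mid Q_t]\ge q(t)P/C$. By Lemma 2(a), the long-run averages of $\mathbb P[Q_t=0]$ and of $\mathbb E[q(t)P\,\mathbf 1\{Q_t>0\}]$ are both at most $C\varepsilon$. The expected number of secondary successes is at most $N$ when $Q_t=0$, and at most $Nq(t)P/P_\sigma$ otherwise. Hence $T_s\le C\varepsilon N$. ∎
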